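\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Var{{\rm Var}}
\def\dd{{\rm d}}
\def\RR{\mathbb{R}}
\def\TV{{\rm TV}}
\def\sA{\mathsf{A}}
\def\sR{\mathsf{R}}
\def\sT{\mathsf{T}}
\def\qed{\hfill$\square$\bigskip}

\begin{document}
\title{On Goodness-of-Fit Testing in Total Variation for Multidimensional
Ergodic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a simple hypothesis on the invariant density of a reversible diffusion
in $\RR^d$ against alternatives at total variation distance $r$, with no bound
on their smoothness. For independent observations no test can do this
uniformly. For diffusions we construct an asymptotically distribution free test
which needs an observation time $T$ of order $d/r^4$, and we show that this
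order is optimal in high dimension. For fixed $d$ and bounded density ratios we
find the minimax separation rate. It is $T^{-1/2}$ for $d\leq3$,
$T^{-1/2}(\ln T)^{1/4}$ for $d=4$ and $T^{-d/(4d-8)}$ for $d\geq5$.
\end{abstract}

\section{Introduction}

What we learn when a goodness of fit (GoF) test accepts a model depends on the
distance in which the test is uniformly consistent. Take first $n$ independent
observations with density $f$ on $\RR^d$ and the hypothesis $f=f_0$. The
Kolmogorov-Smirnov test controls the distance between distribution functions.
Against the alternatives
\begin{equation}
\label{alt}
\|f-f_0\|_\TV=\int|f(x)-f_0(x)|\,\dd x\geq r
\end{equation}
no test is uniformly consistent (see \cite{Bar}), because rapid oscillations of
$f/f_0$ leave no trace in a finite sample. If $f$ is assumed to be
$\beta$-smooth on a cube, the smallest detectable $r$ is of order
$n^{-2\beta/(4\beta+d)}$ (see \cite{APS}, \cite{IS}), so the sample size has to
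be exponential in $d$.

We show that both difficulties disappear when we observe the diffusion process
\begin{equation}
\label{sde}
\dd X_t=S(X_t)\,\dd t+\sqrt2\,\dd W_t,\qquad S=\nabla\ln f,\qquad X_0\sim f.
\end{equation}
Here $W$ is a $d$-dimensional Wiener process and $f$ belongs to the set
${\cal F}$ of positive $C^\infty$ densities with $\int|S|^2f\,\dd x<\infty$.
These requirements are only qualitative: none of our bounds depends on the size
of $S$ or of the derivatives of $f$. The process \eqref{sde} does not explode
and is stationary, ergodic and reversible, with invariant law
$\mu(\dd x)=f(x)\dd x$. Its generator $L=\Delta+S\cdot\nabla$ is essentially
self-adjoint on $C_c^\infty$ in $L^2(\mu)$, with Dirichlet form
$\int|\nabla\varphi|^2\dd\mu$ (see \cite{BGL}, Chapter 3). For $d=1$ the trend
of any ergodic diffusion with this diffusion coefficient has the form
$\nabla\ln f$.

The basic hypothesis is simple, ${\mathscr H}_0:f=f_0$. The corresponding
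objects are denoted by $S_0,\mu_0,L_0,\Ex_0$. The total observation time $T$ is
an integer, and we consider two schemes.

I. {\it We observe one trajectory $\{X_t,\,0\leq t\leq T\}$.}

II. {\it We observe $T$ independent trajectories of length one.}

Fix $\gamma>0$ and let ${\cal P}$ be the set of $f\in{\cal F}$ satisfying the
Poincar\'e inequality $\gamma\Var_\mu\varphi\leq\int|\nabla\varphi|^2\dd\mu$.
Throughout the paper the hypothesis satisfies the following condition.

\smallskip
${\cal LP}$. {\it The density $f_0$ belongs to ${\cal P}$, and $S_0$ is
Lipschitz with constant $K\geq1$.}
\smallskip

We also fix $B\geq2$ and put
${\cal B}=\{f\in{\cal F}:B^{-1}\leq f/f_0\leq B\}$. These densities satisfy the
Poincar\'e inequality with constant $\gamma B^{-2}$. The class ${\cal B}$
already contains the oscillating alternatives which defeat every test based on
independent observations.

Let us recall what is known. For $d=1$, asymptotically distribution free (ADF)
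tests were built from the residuals by Dachian and Kutoyants \cite{DK} and by
Negri and Nishiyama \cite{NN}. Tests based on the empirical distribution
function and on the local time were studied in \cite{Kut} and \cite{KK}. Our
starting point is the last section of Kutoyants \cite{Kut}. It states that the
local time test is uniformly consistent once the invariant densities are
separated in $L^2$, with no smoothness assumption, and it raises the question
of minimax tests.

For $d\geq2$ there is no local time. The results known to us in continuous
state spaces concern fixed and local alternatives \cite{MNSX} or smoothness
classes (\cite{BR}, \cite{DR}, \cite{DDL}). For reversible chains on a finite
set, the bound of \cite{FW} grows at least linearly with the number of states.
The work closest in spirit to ours is \cite{BCSV}. There a law on a discrete
product space is tested against all alternatives, at a cost nearly linear in
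the dimension, with an oracle which resamples one coordinate at any chosen
point. We have only passive observations, and they do not reveal the value of
the trend at any point.

Our aim is to determine how long a diffusion has to be observed in order to
detect all the alternatives \eqref{alt}. The answers are as follows.

\begin{itemize}
\item An explicit ADF test detects them as soon as $T\geq Cd/r^4$, with $C$
independent of $d$. In scheme I this holds uniformly over ${\cal P}$. In scheme
II it holds uniformly over the whole of ${\cal F}$ (Theorem~\ref{T1}).
\item For the Ornstein-Uhlenbeck hypothesis and $r$ not smaller than a fixed
negative power of $d$, every test needs a time of order $d/r^4$, even against
${\cal B}$ (Theorem~\ref{T3}).
\item For fixed $d$ and any hypothesis satisfying ${\cal LP}$, the minimax
separation rate over ${\cal B}$ is (Theorems~\ref{T2} and~\ref{T3})
\begin{equation}
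\label{rate}
r_T=\begin{cases}T^{-1/2},&d\leq3,\\ T^{-1/2}(\ln T)^{1/4},&d=4,\\
T^{-d/(4d-8)},&d\geq5.\end{cases}
\end{equation}
\end{itemize}

The reason is that oscillations of $f$, however fine, slow the process down.
This loss of diffusivity is classical for reversible motions in a random
environment \cite{DFGW}. We use time reversal, in the manner of Lyons and Zheng
\cite{LZ}, to estimate the loss without bias, and we show that it dominates
$\|f-f_0\|_\TV^2$.

In what follows $|\cdot|$ is the Euclidean norm of a vector or of a matrix, and
$$
\rho=f/f_0,\qquad u=S-S_0=\nabla\ln\rho .
$$
The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to
$L^p(\mu_0)$, so that $\|f-f_0\|_\TV=\|\rho-1\|_1$. We use two standard
properties of a density $f\in{\cal P}$ (see \cite{BGL}, Chapter 4). First,
every 1-Lipschitz function $\varphi$ satisfies
\begin{equation}
\label{conc}
\mu\big\{|\varphi-{\textstyle\int}\varphi\,\dd\mu|>y\big\}\leq Ce^{-cy},
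\end{equation}
where $C,c$ depend on $\gamma$ only. Second, the semigroup contracts centered
functions in $L^2(\mu)$ at rate $\gamma$. Hence, by the Markov property, if
$\Phi$ depends on the trajectory before time $t$ and $\Phi'$ on the trajectory
after time $t'\geq t$, then
\begin{equation}
\label{cov}
|{\rm Cov}_f(\Phi,\Phi')|^2\leq e^{-2\gamma(t'-t)}\;
\Ex_f|\Ex_f(\Phi|X_t)|^2\;\Ex_f|\Ex_f(\Phi'|X_{t'})|^2 .
\end{equation}
This also holds for variables with values in a Hilbert space.

\section{GoF test based on time reversal}

In Sections 2 and 3 the constants $C,c$ depend on $K$ and $\gamma$ only. For
$0<\tau\leq1$ put
$$
A_t=\int_0^tS_0(X_s)\,\dd s,\qquad Y_t=X_t-X_0-A_t,
$$
\begin{equation}
\label{Z}
Z=-\frac2\tau\int_0^\tau(X_t-X_0+A_t)\cdot\dd Y_t .
\end{equation}
Here $Y_t$ is the usual residual. Up to its sign, the integrand is the residual
of the trajectory on $[0,t]$ read backwards. The It\^o formula gives
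\begin{equation}
\label{Zsym}
\tau Z=2d\tau-|X_\tau-X_0|^2+|A_\tau|^2
+2\int_0^\tau S_0(X_s)\cdot(2X_s-X_0-X_\tau)\,\dd s .
\end{equation}
Thus $Z$ needs no stochastic integration and is invariant under time reversal.

Take $\tau=1$. Let $Z_k$ be this functional computed on $[k-1,k]$ in scheme I
and on the $k$-th trajectory in scheme II. The test statistic is
$$
\delta_T=\frac1{\sqrt{8dT}}\sum_{k=1}^TZ_k .
$$
In scheme II we also use the event $\Omega_T$ that all the trajectories stay in
the ball $|x-x_0|\leq R$. Here $x_0$ is the mean of $\mu_0$,
$R=C_0(\sqrt d+\ln T)$, and $C_0=C_0(K,\gamma)$ is large enough.

\begin{theorem}
\label{T1}
Let the condition ${\cal LP}$ hold, let $z\geq0$ and write $r=\|f-f_0\|_\TV$.

{\rm(a)} In both schemes $\Ex_0\delta_T=0$ and $\Ex_0\delta_T^2=1$. Under
${\mathscr H}_0$ we have $\delta_T\Longrightarrow{\cal N}(0,1)$ as
$T\to\infty$, uniformly in $d$ and $f_0$.

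{\rm(b)} In scheme I, for every $f\in{\cal P}$,
$$
\Pb_f\{\delta_T\leq z\}\leq\frac{C(1+z)}{r^2}\sqrt{\frac dT}.
$$

{\rm(c)} In scheme II we have $\Pb_0(\Omega_T)\geq1-1/T$, and
$\Pb_f\{\delta_T\leq z,\,\Omega_T\}$ satisfies the same bound for every
$f\in{\cal F}$.
\end{theorem}

Let $z_\varepsilon$ be the $(1-\varepsilon)$-quantile of ${\cal N}(0,1)$. We
reject ${\mathscr H}_0$ if $\delta_T>z_\varepsilon$, and in scheme II also if
$\Omega_T$ fails. This test is ADF of asymptotic size $\varepsilon$, and it is
uniformly consistent against \eqref{alt} whenever $Tr^4/d\to\infty$. By (a),
the Chebyshev inequality provides a threshold for finite $T$ as well.

The proof rests on three lemmas. Put
$$
U_t=\int_0^tu(X_s)\,\dd s,\qquad D_\tau=\frac1\tau\,\Ex_f|U_\tau|^2,
$$
so that $Y_t=\sqrt2\,W_t+U_t$. For $s<t$ the vector
$G=X_t-X_s-\int_s^tS(X_v)\dd v$ has the law ${\cal N}(0,2(t-s)I)$. By
reversibility, so has $G'=X_s-X_t-\int_s^tS(X_v)\dd v$. Hence, for every $f$,
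\begin{equation}
\label{LZ}
X_t-X_s=\frac{G-G'}2,\qquad (U_t-U_s)+(A_t-A_s)=-\frac{G+G'}2 .
\end{equation}
In the three lemmas $f\in{\cal F}$ has a finite fourth moment. In particular
$u\in L^2(\mu)$.

\begin{lemma}
\label{L1}
We have $\Ex_fZ=D_\tau$, and $\Ex_f|U_t-U_s|^2\leq\tau D_\tau$ for
$0\leq s\leq t\leq\tau$. For every vector field $\chi\in H^1(\mu)$,
\begin{equation}
\label{dual}
\Big(\int u\cdot\chi\,\dd\mu\Big)^2\leq
D_\tau\int\big(\tau^{-1}|\chi|^2+|\nabla\chi|^2\big)\,\dd\mu .
\end{equation}
\end{lemma}

{\bf Proof.} Let $\sigma$ be the spectral measure of $u$ for the operator $-L$.
Then
$$
k(s)=\Ex_f\,u(X_0)\cdot u(X_s)=\int e^{-\lambda s}\sigma(\dd\lambda)\geq0 .
$$
So $\Ex_f|U_t|^2=2\int_0^t(t-s)k(s)\dd s$ increases with $t$, which gives the
second claim. Reversing time on $[0,t]$ we get
$$
-\Ex_f\,(X_t-X_0+A_t)\cdot u(X_t)=\Ex_f\,Y_t\cdot u(X_0)=\int_0^tk(s)\,\dd s .
$$
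The martingale part of \eqref{Z} has mean zero, hence $\Ex_fZ=D_\tau$. Finally,
the inequality $e^{-y}(1+y)\geq1-y^2/2$ for $y\geq0$ gives
$$
D_\tau=\int\frac{2(\lambda\tau-1+e^{-\lambda\tau})}{\lambda^2\tau}\,
\sigma(\dd\lambda)\geq\int\frac{\sigma(\dd\lambda)}{\tau^{-1}+\lambda}
=\int u\cdot(\tau^{-1}-L)^{-1}u\,\dd\mu,
$$
and \eqref{dual} follows from the Cauchy-Schwarz inequality. \qed

\begin{lemma}
\label{L2}
Let $\tau=1$ and $\Ex_f(|S_0(X_0)|-a)_+^4\leq C_1$ for some $a\geq0$. Then
$\Ex_fZ^2\leq C_2\,(d+(d+a^2)D_1)$, where $C_2$ depends on $C_1$ only.
\end{lemma}

{\bf Proof.} The integrand in \eqref{Z} is $Y_t+2A_t$. Therefore, for any
$\tau$,
\begin{align}
\tau Z={}&\big(2d\tau-2|W_\tau|^2\big)-4\sqrt2\int_0^\tau A_t\cdot\dd W_t
\nonumber\\
&-2\sqrt2\,W_\tau\cdot U_\tau-|U_\tau|^2
-4\int_0^\tau S_0(X_s)\cdot(U_\tau-U_s)\,\dd s .\label{dec}
\end{align}
Let $\tau=1$. By \eqref{LZ}, $\Ex_f|A_t|^2\leq4d+2D_1$. So the first line has
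second moment at most $C(d+D_1)$.

Put $m=2\sqrt d+a$. By Gaussian concentration, \eqref{LZ} and the assumption,
each of the variables $\xi=|W_1|$, $|S_0(X_s)|$, $|U_1-U_s|$ satisfies
$\Ex_f(\xi-m)_+^4\leq C$. Hence $\Ex_f\,\xi^41_{\{\xi>2m\}}\leq C$. For any two
of them,
$$
\xi^2\eta^2\leq4m^2\eta^2+\xi^41_{\{\xi>2m\}}+\eta^41_{\{\eta>2m\}}.
$$
We take $\eta=|U_1-U_s|$, for which $\Ex_f\eta^2\leq D_1$. It follows that each
term in the second line of \eqref{dec} has second moment at most
$C(m^2D_1+1)$. \qed

\begin{lemma}
\label{L3}
We have $\|f-f_0\|_\TV^2\leq CD_1$.
\end{lemma}

This lemma is proved in the next section.

\bigskip

{\bf Proof of Theorem \ref{T1}.} (a) Under ${\mathscr H}_0$ we have
$Y=\sqrt2\,W$, so the $Z_k$ are martingale differences. The integrand in
\eqref{Z} equals $-G'$ (with $s=0$) and has the law ${\cal N}(0,2tI)$, whatever
$f_0$ is. The It\^o isometry and the Burkholder inequality give
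$$
\Ex_0Z^2=8\int_0^12td\,\dd t=8d,\qquad \Ex_0Z^4\leq Cd^2 .
$$
By \eqref{cov} or by independence, $(8dT)^{-1}\sum Z_k^2$ has mean one and
variance at most $C/T$. The fourth moment bound yields the Lyapunov condition.
So the central limit theorem for martingale arrays applies along any sequence
of dimensions and hypotheses.

(b) Let $\bar Z=T^{-1}\sum Z_k$ and $y=r^{-2}\sqrt{d/T}$. If $\delta_T\leq z$,
then $|\bar Z-D_1|+z\sqrt{8d/T}\geq D_1$. Hence, by Lemma \ref{L1},
\begin{equation}
\label{cheb}
\Pb_f\{\delta_T\leq z\}\leq2D_1^{-2}\big(\Var_f\bar Z+8z^2d/T\big).
\end{equation}
By \eqref{conc}, Lemma \ref{L2} applies with $a=\Ex_f|S_0(X_0)|$. By
\eqref{LZ}, $\Ex_fS_0(X_0)=-\Ex_fU_1$. The Poincar\'e inequality then gives
\begin{equation}
\label{S0}
a^2\leq\Ex_f|S_0(X_0)|^2\leq D_1+K^2d/\gamma .
\end{equation}
Together with \eqref{cov} this yields $\Var_f\bar Z\leq Cd(1+D_1)^2/T$. Since
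$D_1\geq cr^2$ and $r\leq2$, the right side of \eqref{cheb} is at most
$C(1+z)^2y^2$. A probability does not exceed its square root, and (b) follows.

(c) We have $\int S_0\,\dd\mu_0=0$ and $\int|x-x_0|^2\dd\mu_0\leq d/\gamma$, so
$|S_0(x_0)|\leq C\sqrt d$. Under ${\mathscr H}_0$ the Gronwall lemma gives
$$
\sup_{t\leq1}|X_t-x_0|\leq e^K\Big(|X_0-x_0|+|S_0(x_0)|
+\sqrt2\,\sup_{t\leq1}|W_t|\Big).
$$
By \eqref{conc} and Gaussian concentration, this exceeds $R$ with probability
at most $T^{-2}$ if $C_0$ is large. Hence $\Pb_0(\Omega_T)\geq1-1/T$.

Now let $f\in{\cal F}$ be arbitrary. Take a smooth function $\omega\geq0$ which
vanishes exactly on the ball $|x-x_0|\leq R+1$ and equals $|x|$ for large $x$.
Put
$$
J=\int fe^{-N\omega}\dd x,\qquad \tilde f=J^{-1}fe^{-N\omega}\in{\cal F}.
$$
For large $N$ the density $\tilde f$ satisfies the assumptions of Lemma
\ref{L2} with $C_1=1$ and $a=|S_0(x_0)|+K(R+1)$. The trends of $f$ and
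$\tilde f$ coincide in the ball. Therefore
$$
\Pb_f\{\delta_T\leq z,\,\Omega_T\}
=J^T\,\Pb_{\tilde f}\{\delta_T\leq z,\,\Omega_T\}.
$$
If $J\leq1-r/4$, this is at most $e^{-Tr/4}\leq8y$. Otherwise
$\|\tilde f-f\|_\TV\leq2(1-J)\leq r/2$, so the quantity $D_1$ of $\tilde f$ is
at least $cr^2$. By independence,
$$
\Var_{\tilde f}\bar Z\leq C\big(d+(d+\ln^2T)D_1\big)/T .
$$
As $\ln^2T\leq C\sqrt T$, the bound \eqref{cheb} for $\tilde f$ is at most
$C(1+z)^2y^2+Cy$. This proves (c), which is trivial when $(1+z)y>1$. \qed

{\bf Remark.} Continuous observation is not essential. In scheme I, replace the
integrals in \eqref{Zsym} by Riemann sums with step $1/n$. By \eqref{LZ},
$\Ex_f|X_t-X_s|^2\leq2d|t-s|$ for all $f$. With \eqref{S0} this shows that $Z$
changes by at most $C\sqrt{d(d+D_1)/n}$ in $L^1$. So the normal limit in (a)
and the bound (b) remain true if $n/(dT)\to\infty$, however fast $f$
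oscillates.

\section{Diffusivity and total variation}

Here we prove Lemma \ref{L3}. Let $\nabla^*\chi=-{\rm div}\chi-S_0\cdot\chi$ be
the adjoint of $\nabla$ in $L^2(\mu_0)$. For $\tau=1$ and $s=\sqrt{D_1}$,
integration by parts turns \eqref{dual} into
\begin{equation}
\label{stein}
\Big|\int\nabla^*\chi\,\dd\mu\Big|\leq s\,\|\chi\|_{H^1(\mu)},\qquad
\chi\in C_c^\infty .
\end{equation}
So $s$ bounds a form of the Stein discrepancy studied in \cite{LNP} and
\cite{CFP}. We pass from \eqref{stein} to total variation with two borrowed
ideas. The first is to combine a weak type $(1,1)$ estimate with the positivity
of $\rho$, as De Philippis and Rindler \cite{DPR} do. The second is to make the
weak type constant independent of $d$ by means of an obstacle problem. This
idea is due to Ouyang, Spector and Stockdale \cite{OSS}, and it was used for
second order Gaussian Riesz transforms in \cite{CCLZ}. We need a version for
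matrix valued data and for $\mu_0$ which is not log-concave, so we give the
whole argument.

The symmetric matrix $H=-\nabla S_0$ has operator norm at most $K$. Three known
inequalities follow, with $P_t=e^{tL_0}$:
\begin{align}
&\|\nabla^2\varphi\|_2^2\leq\|L_0\varphi\|_2^2+K\|\nabla\varphi\|_2^2,
\label{boch}\\
&|\nabla P_tv|^2\leq K\,(1-e^{-2Kt})^{-1}P_t|v|^2,\label{rev}\\
&\|\varphi-{\textstyle\int}\varphi\,\dd\mu_0\|_1\leq C\|\nabla\varphi\|_1 .
\label{bus}
\end{align}
The first is the integrated Bochner formula, valid on the domain of $L_0$. The
second is the reverse local Poincar\'e inequality (\cite{BGL}, Theorem 4.7.2).
Summing over components, we see that it holds for vector valued $v$ with the
same constant. The third follows from the spectral gap by the dimension free
Buser inequality (\cite{Led}, Theorem 5.2).

Let $\sA=2K-L_0$, acting on each component, and let $\sA_1=\sA+H$ on vector
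fields. The $i$-th row of the matrix $\nabla\chi$ is $\nabla\chi_i$, and
$\sA_1$, $\nabla^*$ act on matrix fields row by row. Integration of \eqref{rev}
gives
\begin{equation}
\label{infty}
\|\sA^{-1}v\|_\infty+\|\nabla\sA^{-1}v\|_\infty\leq C\|v\|_\infty .
\end{equation}
The same holds for $\sA_1^{-1}=\sA^{-1}\sum_{n\geq0}(-H\sA^{-1})^n$, because
$H\sA^{-1}$ has norm at most $1/2$ in $L^2$ and in $L^\infty$. Differentiating
the equation $\sA\varphi=g$ and using essential self-adjointness we get
\begin{equation}
\label{comm}
\nabla\sA^{-1}g=\sA_1^{-1}\nabla g,\qquad g\in C_c^\infty .
\end{equation}
Let $\sT$ and $\sR$ be the adjoints in $L^2(\mu_0)$ of $\nabla\sA^{-1}$ and
$\nabla^2\sA^{-1}$. By \eqref{infty}, $\|\sT N\|_1\leq C\|N\|_1$ for vector and
for matrix fields $N$. By \eqref{boch}, $\|\sR N\|_2\leq\|N\|_2$.

\smallskip

{\it Step 1.} We show that for every matrix field $N\in L^2(\mu_0)$ and
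$\lambda>0$,
\begin{equation}
\label{weak}
\mu_0\{|\sR N|>\lambda\}\leq C\|N\|_1/\lambda .
\end{equation}
Let $F$ minimize $\langle N-F,\sA_1^{-1}(N-F)\rangle$ over the weakly compact
convex set of matrix fields with $|F|\leq\lambda$. Put
$Q=\sA_1^{-1}(N-F)\in H^2_{\rm loc}$ and $E=\{Q\neq0\}$. Minimality means that
$\langle Q,F'-F\rangle\leq0$ whenever $|F'|\leq\lambda$. So $F=\lambda Q/|Q|$
on $E$. Almost everywhere outside $E$ the first and second derivatives of $Q$
vanish, so $F=N$ there.

The map $Q\mapsto Q_\epsilon=Q\,(|Q|^2+\epsilon^2)^{-1/2}$ is the gradient of a
convex function, and $2K+H\geq0$. Hence
$\langle N-F,Q_\epsilon\rangle=\langle\sA_1Q,Q_\epsilon\rangle\geq0$. Letting
$\epsilon\to0$ we obtain $\lambda\mu_0(E)\leq\int_E|N|\dd\mu_0$. Therefore
\begin{equation}
\label{obst}
\mu_0(E)\leq\|N\|_1/\lambda,\qquad\|F\|_1\leq\|N\|_1,\qquad
\|F\|_2^2\leq\lambda\|N\|_1 .
\end{equation}

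Put $w=\sT(N-F)$. Then $\|w\|_1\leq C\|N\|_1$, and $w=\nabla^*Q$ by
\eqref{comm}. For $g\in C_c^\infty$ the field $\chi=\nabla\sA^{-1}g$ satisfies
$\chi=\sA^{-1}(\nabla g-H\chi)$, again by \eqref{comm}. Hence
$$
\langle\sR(N-F),g\rangle=\langle N-F,\nabla\chi\rangle
=\langle w,\nabla g-H\chi\rangle=\langle\nabla^*\nabla^*Q-\sT(Hw),g\rangle .
$$
It follows that $\sR N=\sR F-\sT(Hw)$ almost everywhere outside $E$. Thus
$$
\mu_0\{|\sR N|>\lambda\}\leq\mu_0(E)+4\lambda^{-2}\|F\|_2^2
+2\lambda^{-1}\|\sT(Hw)\|_1,
$$
and \eqref{obst} gives \eqref{weak}.

\smallskip

{\it Step 2.} We reduce the problem to $\rho\in C_c^\infty$. Take
$\zeta\in C_c^\infty$ with $0\leq\zeta\leq1$, $|\nabla\zeta|\leq1/n$ and
$\zeta=1$ for $|x|\leq n$. Applying \eqref{stein} to $\zeta^2\chi$ we get, for
every smooth $\chi$,
$$
\Big|\int\nabla^*\chi\;\zeta^2\dd\mu\Big|\leq
\Big(s+\frac{2s+2}n\Big)\|\chi\|_{H^1(\zeta^2\mu)} .
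$$
The normalized measures $\zeta^2\mu$ converge to $\mu$ in total variation as
$n\to\infty$. So it is enough to prove $\|\rho-1\|_1\leq Cs$ for a probability
measure $\mu=\rho\mu_0$ with $\rho\in C_c^\infty$ which satisfies \eqref{stein}
for all smooth $\chi$.

\smallskip

{\it Step 3.} By the Riesz representation theorem there are a vector field $b$
and a matrix field $M$ such that $\int(|b|^2+|M|^2)\dd\mu\leq s^2$ and
$$
\langle\nabla^*\chi,\rho\rangle=\langle\rho b,\chi\rangle
+\langle\rho M,\nabla\chi\rangle .
$$
Put $\bar\rho=2K\sA^{-1}\rho$. For $\chi=\nabla\sA^{-1}g$ we have
$\nabla^*\chi=g-2K\sA^{-1}g$. Hence
$$
\rho-\bar\rho=\sT(\rho b)+\sR(\rho M),\qquad\|\sT(\rho b)\|_1\leq Cs .
$$
For a field $v\in C_c^\infty$ with $|v|\leq1$, the relations \eqref{comm},
\eqref{stein} and \eqref{infty} give
$$
\langle\nabla\bar\rho,v\rangle=2K\int\nabla^*\sA_1^{-1}v\,\dd\mu\leq Cs .
$$
So $\|\bar\rho-1\|_1\leq Cs$ by \eqref{bus}.

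Let $t=\|(1-\rho)_+\|_1=\frac12\|\rho-1\|_1$ and note that
$\mu\{\rho>2\}\leq2t$. Write $\rho M=N_1+N_2$, where $N_1$ is the part on
$\{\rho\leq2\}$. Then
$$
\|N_1\|_2\leq\sqrt2\,s,\qquad\|N_2\|_1\leq s\sqrt{2t}.
$$
We have obtained $\|\rho-1-\sR N_2\|_1\leq Cs$. Since $(1-\rho)_+\leq1$, it
follows from \eqref{weak} that
\begin{align*}
t&\leq Cs+\int_0^1\mu_0\{|\sR N_2|>\lambda\}\,\dd\lambda\\
&\leq Cs+\int_0^1\Big(\frac{C\|N_2\|_1}\lambda\Big)^{2/3}\dd\lambda
\leq Cs+Cs^{2/3}t^{1/3}.
\end{align*}
Hence $t\leq Cs$, and Lemma \ref{L3} is proved. \qed

\section{GoF test in fixed dimension}

In this section we consider scheme I with $T\geq3$ and $f\in{\cal B}$. The
constants may now depend on $d$, $f_0$ and $B$. On shorter blocks the average
of the $Z_k$ is less noisy, but it sees only oscillations at scales below
$\sqrt\tau$. We treat the larger scales by a weighted statistic of Cram\'er-von
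Mises type. Put
$$
\tau=h^2=1\big/\big\lceil T^{2/\max(2,\,d-2)}\big\rceil ,
$$
and let $\bar Z$ be the average of \eqref{Zsym} over the $T/\tau$ consecutive
blocks of length $\tau$.

Denote by $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ the scalar product and the norm
of $L^2(\RR^d,\dd x)$. Let $\Pi$ be the projection on the frequencies of
modulus at most $1/h$, and let $k_h$ be its convolution kernel. With the weight
$w=f_0^{-1/8}$ and the intervals $I_1=[0,T/3]$, $I_2=[2T/3,T]$ we define
$$
\xi_i(x)=\frac3T\int_{I_i}k_h(x-X_t)\,w(X_t)\,\dd t-\Pi(wf_0)(x),\qquad
\Delta_T=(\xi_1,\xi_2)_*+\bar Z .
$$

\begin{theorem}
\label{T2}
Let the condition ${\cal LP}$ hold and let $r_T$ be given by \eqref{rate}. For
every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon$
such that the test $\Psi_T=1_{\{\Delta_T>c_\varepsilon r_T^2\}}$ satisfies
$\Ex_0\Psi_T\leq\varepsilon$ and
$$
\Ex_f(1-\Psi_T)\leq\frac{C_\varepsilon\,r_T^2}{\|f-f_0\|_\TV^2}\qquad
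\mbox{for all }f\in{\cal B}.
$$
\end{theorem}

{\bf Proof.} Put $m=\Ex_f\xi_i=\Pi(wf-wf_0)$ and $\Theta=\|m\|_*^2+D_\tau$. We
shall prove that
\begin{equation}
\label{two}
\|f-f_0\|_\TV^2\leq C\Theta,\qquad
\Ex_f(\Delta_T-\Theta)^2\leq C\big(r_T^4+\Theta/T\big).
\end{equation}
We have $\Theta=0$ under ${\mathscr H}_0$, and $1/T\leq r_T^2$. So the theorem
follows from \eqref{two} by the Chebyshev inequality, as in \eqref{cheb}.

We begin with two properties of $f_0$. By \eqref{conc} and the H\"older
inequality, $\int f_0^\alpha\dd x<\infty$ for $0<\alpha\leq1$. Integrating the
inequality $f_0(x+y)\geq f_0(x)e^{S_0(x)\cdot y-K|y|^2/2}$ in $y$ we get
$f_0\leq Ce^{-|S_0|^2/2K}$. Hence, for $\alpha>1/2$, multiplication by
$f_0^\alpha$ is bounded from $L^2(\mu_0)$ to $L^2(\dd x)$ and from $H^1(\mu_0)$
to $H^1(\dd x)$.

\smallskip

{\it The separation.} Let now $\bar\rho=(1-\tau L_0)^{-1}\rho$ and
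$$
\kappa^2=\|\rho-\bar\rho\|_2^2+\tau\|\nabla\bar\rho\|_2^2
=\langle\rho,\rho-\bar\rho\rangle .
$$
For $\chi=\tau\nabla\bar\rho$ we have $\int u\cdot\chi\,\dd\mu=\kappa^2$. By
\eqref{boch} and $\rho\leq B$, the integral on the right side of \eqref{dual}
is at most $C\kappa^2$. So $\kappa^2\leq CD_\tau$. Further,
$$
\|(I-\Pi)f_0^{7/8}(\rho-1)\|_*\leq\|f_0^{7/8}(\rho-\bar\rho)\|_*
+h\,\|\nabla[f_0^{7/8}(\bar\rho-1)]\|_*\leq C\kappa,
$$
where we used the Poincar\'e inequality for $\bar\rho-1$. Since
$\int w^{-2}\dd x<\infty$, we obtain
$\|f-f_0\|_\TV^2\leq C\|w(f-f_0)\|_*^2\leq C\Theta$.

\smallskip

{\it The variance of $\bar Z$.} By \eqref{conc} and \eqref{LZ}, every moment of
$$
X_0,\qquad S_0(X_0),\qquad\tau^{-1/2}(X_\tau-X_0),\qquad\tau^{-1/2}(U_\tau-U_s)
$$
is bounded uniformly in $f\in{\cal B}$ and $0\leq s\leq\tau\leq1$. So
\eqref{dec} gives $\Ex_fZ^2\leq C$. Put $q=\tau^{-1}\Ex_f(|U_\tau|^2|X_0)$, so
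that $\Ex_fq=D_\tau$. The first line of \eqref{dec} has zero mean given $X_0$,
and the last term is $O(\tau^{3/2})$ in $L^2$. Hence
$$
\Ex_f|\Ex_f(Z|X_0)|^2\leq C\big(\tau+\Ex_fq+\Ex_fq^2\big).
$$

To bound $q$, let $|x|\leq\tau^{-1/4}$. On the ball of radius $2\tau^{1/4}$
around $x$ the function $a=f/f_0(x)$ lies between two positive constants, and
$L=a^{-1}{\rm div}(a\nabla)$. So in this ball the process is a time change,
with rate bounded above and below, of a diffusion with a uniformly elliptic
generator in divergence form. For such a diffusion the Aronson estimate (see
\cite{Str}) gives
$$
\Pb_f\Big\{\sup_{t\leq\tau}|X_t-x|\geq y\;\Big|\;X_0=x\Big\}\leq
Ce^{-cy^2/\tau},\qquad y\leq\tau^{1/4},
$$
with constants depending only on $d$ and on the bounds of $a$. Consider the
event $E=\{|X_0|\leq\tau^{-1/4},\,|X_\tau-X_0|\leq\tau^{1/4}\}$. We have just
seen that $\Ex_f(|X_\tau-X_0|^21_E|X_0)\leq C\tau$. Since
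$U_\tau=X_\tau-X_0-A_\tau-\sqrt2\,W_\tau$, it follows that
$$
q\leq C+q',\qquad
q'=3\tau^{-1}\Ex_f\big(|A_\tau|^2+|X_\tau-X_0|^21_{E^c}\,\big|\,X_0\big).
$$
The moment bounds give $\Pb_f(E^c)=O(\tau^k)$ for every $k$, and so
$\Ex_fq'^2\leq C\tau^2$. As $q^2\leq2Cq+4q'^2$, we conclude that
$\Ex_f|\Ex_f(Z|X_0)|^2\leq C(\tau+D_\tau)$. The same bound holds for
$\Ex_f(Z|X_\tau)$, because $Z$ is invariant under time reversal. Now
\eqref{cov} yields
$$
\Var_f\bar Z\leq C(\tau+D_\tau)/T\leq C\big(r_T^4+\Theta/T\big).
$$

\smallskip

{\it The fluctuations of $(\xi_1,\xi_2)_*$.} Let $\Sigma$ be the covariance
operator of $\eta_i=\xi_i-m$. By the spectral theorem,
$$
(\Sigma\varphi,\varphi)_*\leq\frac6T\,\sup_\psi
\Big(\int w\,(\Pi\varphi)\,\psi\,\dd\mu\Big)^2,
$$
where $\int\psi\,\dd\mu=0$ and $\int|\nabla\psi|^2\dd\mu\leq1$. For such $\psi$
the functions $f_0^{3/4}\psi$ are bounded in $H^1(\dd x)$. Therefore
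$$
\Sigma\leq CT^{-1}JJ^*,\qquad J=\Pi\,v\,(1-\Delta)^{-1/2},\qquad
v=\rho f_0^{1/8}\in L^4(\dd x)\cap L^\infty .
$$
In particular the operator norm of $\Sigma$ is at most $C/T$. We use the
Kato-Seiler-Simon inequality for the Schatten norm (\cite{Sim}, Theorem 4.1),
$$
\|v(x)\,g(-i\nabla)\|_{{\cal S}_4}\leq C\|v\|_{L^4(\dd x)}\|g\|_{L^4(\dd x)} .
$$
Splitting $J=J\Pi+J(I-\Pi)$ we get
$\|J\|_{{\cal S}_4}\leq\|v(1-\Delta)^{-1/2}\Pi\|_{{\cal S}_4}
+h\|\Pi v\|_{{\cal S}_4}$. Hence
$$
{\rm tr}\,\Sigma^2\leq\frac C{T^2}\Big(\int_{|y|\leq1/h}
\frac{\dd y}{(1+|y|^2)^2}+h^{4-d}\Big)\leq Cr_T^4 .
$$
We have $\Ex_f\|\eta_i\|_*^4\leq Ch^{-2d}$, because $w\in L^4(\mu_0)$. Applying
\eqref{cov} to $\eta_1\otimes\eta_1$ and $\eta_2\otimes\eta_2$ we obtain
$$
\Ex_f(\eta_1,\eta_2)_*^2\leq{\rm tr}\,\Sigma^2+Ch^{-2d}e^{-cT}\leq Cr_T^4 .
$$
Finally,
$(\xi_1,\xi_2)_*-\|m\|_*^2=(m,\eta_1+\eta_2)_*+(\eta_1,\eta_2)_*$, and the
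first term on the right has second moment at most $C\|m\|_*^2/T$. This proves
\eqref{two}. \qed

\section{Lower bounds}

We now show that neither result can be improved. For a given scheme of
observation put
$$
\beta_T(r)=\sup_\psi\;\inf\big\{\Ex_f\psi-\Ex_0\psi:\;f\in{\cal B},\;
\|f-f_0\|_\TV\geq r\big\},
$$
where the supremum is over all tests.

\begin{theorem}
\label{T3}
Let $\eta>0$. The following holds in both schemes.

{\rm(a)} Let $d$ be fixed and let the condition ${\cal LP}$ hold. There is
$c>0$ such that $\beta_T(c\,r_T)\leq\eta$ for all large $T$.

{\rm(b)} Let $f_0$ be the standard Gaussian density and let $q\geq1$ be an
integer. There is $c=c(q,\eta)>0$ such that
$\beta_T\big(c\,(d/T)^{1/4}\big)\leq\eta$ whenever $d\geq q+2$ and
$d\leq T\leq d^{\,q}$.
\end{theorem}

We follow the second moment method of Ingster (see \cite{IS}). Call a smooth
function $g$ {\it admissible} if $\int g\,\dd\mu_0=0$, $|g|\leq1/2$ and
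$|\nabla g|\leq c_0$, where $c_0=c_0(\gamma)$ is small. Let $\ell_g$ be the
likelihood ratio of the observations under $f=(1+g)f_0\in{\cal B}$ with respect
to ${\mathscr H}_0$. Let $\|\cdot\|_{-1}$ be the norm dual to that of
$H^1(\mu_0)$.

\begin{lemma}
\label{L4}
Let $g,g'$ be admissible and $\Gamma=\nabla g\cdot\nabla g'$. Then, with
$C=C(\gamma)$,
$$
\Ex_0\,\ell_g\ell_{g'}\leq e^{CT\,\Xi},\qquad
\Xi=|\langle g,g'\rangle|+|\langle\Gamma,1\rangle|+\|\Gamma\|_{-1}^2 .
$$
\end{lemma}

{\bf Proof.} Put $J=1+\langle g,g'\rangle$ and
$$
\nu=J^{-1}(1+g)(1+g')\,\mu_0,\qquad V=\frac{\Gamma}{2(1+g)(1+g')} .
$$
For one trajectory of length $t$ the Girsanov and Feynman-Kac formulas give
$$
\Ex_0\,\ell_g\ell_{g'}=J\,\Ex_\nu\exp\int_0^tV(X_s)\,\dd s\leq Je^{t\Lambda}.
$$
Here $\Ex_\nu$ refers to the process \eqref{sde} with invariant law $\nu$, and
$\Lambda$ is the supremum of $\int(V\varphi^2-|\nabla\varphi|^2)\dd\nu$ over
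$\int\varphi^2\dd\nu=1$. Write $\varphi=a+\varphi_1$ with $|a|\leq1$ and
$\int\varphi_1\dd\nu=0$, and put $y^2=\int|\nabla\varphi|^2\dd\nu$. The density
$\dd\nu/\dd\mu_0$ lies between $1/9$ and $9$, so
$\|\varphi_1\|_{H^1(\mu_0)}\leq Cy$. Since $V\dd\nu=(2J)^{-1}\Gamma\dd\mu_0$,
$$
\int V\varphi^2\dd\nu\leq C|\langle\Gamma,1\rangle|+C\|\Gamma\|_{-1}\,y
+Cc_0^2\,y^2 .
$$
For small $c_0$ this gives
$\Lambda\leq C(|\langle\Gamma,1\rangle|+\|\Gamma\|_{-1}^2)$. The second moment
is at most $Je^{T\Lambda}$ in scheme I and $J^Te^{T\Lambda}$ in scheme II, and
the lemma follows. \qed

{\bf Proof of Theorem \ref{T3}.} Let
$\|\xi\|_{\psi_1}=\inf\{t>0:\Ex e^{|\xi|/t}\leq2\}$. By hypercontractivity, a
polynomial $\xi$ of degree at most two in independent random signs, or in
independent standard Gaussian variables, satisfies
\begin{equation}
\label{hyp}
\|\xi\|_{\psi_1}\leq C\,\Ex|\xi| .
\end{equation}

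Let $r=r_T$ in case (a) and $r=(d/T)^{1/4}$ in case (b). For small $s>0$ we
shall construct a random function $g$ and an event $\Omega$ of probability at
least $c_1>0$, on which $g$ is admissible and $\|g\|_1\geq c_1sr$. For an
independent copy $(g',\Omega')$ we shall have
\begin{equation}
\label{goal}
\|T\,\Xi\,1_{\Omega\cap\Omega'}\|_{\psi_1}\leq Cs^2,
\end{equation}
with $c_1$ and $C$ independent of $s$. This is enough. Indeed, let $\bar\ell$
be the average of $\ell_g$ given $\Omega$. By Lemma \ref{L4} and the Jensen
inequality,
$$
\Ex_0(\bar\ell-1)^2\leq c_1^{-2}\big(2^{Cs^2}-1\big).
$$
For small $s$ this is at most $\eta^2$, and then
$\Ex_0\psi\bar\ell-\Ex_0\psi\leq\eta$ for every test $\psi$.

\smallskip

(a) Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $\int\omega\,\dd x=0$.
Let $\theta_{jk}$ be independent random signs, where $j\in{\cal J}$ and
$k\in\{0,\ldots,2^j-1\}^d$. Put
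$$
g=\sum_{j,k}\theta_{jk}\,g_{jk},\qquad
g_{jk}(x)=\alpha\,\frac{\omega(2^jx-k)}{f_0(x)},\qquad
\alpha=\frac{s\,r_T}{\sqrt{|{\cal J}|}} .
$$
For $d\leq3$ we take ${\cal J}=\{0\}$. For $d=4$ we take all $j\geq0$ with
$2^j\leq T^{1/8}$. For $d\geq5$ we take a single $j$ with
$h=2^{-j}\asymp T^{-1/(d-2)}$, and then $r_T^4\asymp h^d$. In all cases $g$ and
$\nabla g$ tend to zero uniformly, so $g$ is admissible for large $T$.

The function $\sum g_{jk}^2$ is at most $Cs^2r_T^2$, and its integral is at
least $cs^2r_T^2$. So the Khintchine inequality gives
$\Ex\|g\|_1\geq cs\,r_T$, while $\Ex\|g\|_1^2\leq Cs^2r_T^2$. The
Paley-Zygmund inequality provides the event $\Omega$.

For $j\leq j'$ the support of $g_{j'k'}$ meets that of at most one $g_{jk}$,
and
$$
|\langle g_{jk},g_{j'k'}\rangle|+|\langle L_0g_{jk},g_{j'k'}\rangle|
\leq C\alpha^2\,4^j\,2^{-j'd}.
$$
Since $\langle\Gamma,1\rangle=-\langle L_0g,g'\rangle$ and $L_0$ is symmetric,
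$$
T^2\,\Ex\big(\langle g,g'\rangle^2+\langle\Gamma,1\rangle^2\big)
\leq CT^2\alpha^4\sum_{j\in{\cal J}}2^{(4-d)j}\leq Cs^4 .
$$
By \eqref{hyp}, the first two terms of $\Xi$ satisfy \eqref{goal}.

For $d\leq4$ the third term satisfies
$T\|\Gamma\|_{-1}^2\leq T\|\Gamma\|_\infty^2\leq CT^{3/2}\alpha^4\leq Cs^4$.
For $d\geq5$ we have $\Gamma=\sum_k\theta_{jk}\theta_{jk}'|\nabla g_{jk}|^2$.
So $\|\Gamma\|_{-1}^2$ is a nonnegative quadratic form in the independent signs
$\theta_{jk}\theta'_{jk}$. By the Sobolev inequality on the unit cube,
$$
T\,\Ex\|\Gamma\|_{-1}^2\leq CT\sum_k\big\||\nabla g_{jk}|^2\big\|_{2d/(d+2)}^2
\leq CT\,h^{-d}\,\frac{\alpha^4}{h^4}\,h^{d+2}\leq Cs^4 .
$$
Another use of \eqref{hyp} completes the proof of \eqref{goal}.

\smallskip

(b) Here the constants depend on $q$ only. Let $p=q+2$ and
$m=\lfloor d/p\rfloor$. Choose $p$ disjoint groups $x^1,\ldots,x^p$ of $m$
coordinates each. Applying the sine to each coordinate, put
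$$
\Phi(x)=m^{-p/2}\sin x^1\otimes\cdots\otimes\sin x^p,\qquad
\phi=\theta\cdot\Phi,\qquad g=\alpha\sin\phi .
$$
Here $\theta$ is a standard Gaussian tensor with $m^p$ entries and
$\alpha=s\,(d/T)^{1/4}\leq s$. The function $g$ is odd in $x^1$, so
$\int g\,\dd\mu_0=0$.

Let $[\theta]$ be the maximum of $\theta\cdot v_1\otimes\cdots\otimes v_p$ over
unit vectors $v_i$. The usual net argument gives $\Ex[\theta]\leq C\sqrt m$.
For $v\in\RR^d$ the derivative $\partial_v\Phi$ is a sum of $p$ elementary
tensors, each of norm at most $m^{-1/2}|v|$. Hence
\begin{equation}
\label{grad}
\Ex\,(v\cdot\nabla\phi(x))^2\leq C|v|^2/d,\qquad
|\nabla\phi|\leq C[\theta]/\sqrt m .
\end{equation}
Also $|\Delta\phi|=p|\phi|\leq p[\theta]$.

The variable $\phi(x)$ is centered Gaussian with variance $|\Phi(x)|^2\leq1$,
and $\int|\Phi|^2\dd\mu_0\geq c$. So $\|\sin\phi\|_1$ is at most one and has
expectation at least $c$. Consequently, for suitable constants, the event
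$$
\Omega=\big\{\|\sin\phi\|_1\geq c_1,\ [\theta]\leq C\sqrt m\big\}
$$
has probability at least $c_1$. On $\Omega$ we have $|\nabla g|\leq C\alpha$
and $\|L_0g\|_2\leq C\alpha\sqrt d$. In particular $g$ is admissible for small
$s$.

Fix $g'$ on the event $\Omega'$. The entries of $\Phi$ are orthogonal in
$L^2(\mu_0)$ and have norms at most $m^{-p/2}$. By the Bessel inequality, for
$v\in L^2(\mu_0)$ the map $\theta\mapsto\langle\sin\phi,v\rangle$ has gradient
of norm at most $m^{-p/2}\|v\|_2$. This map is odd, so it has mean zero.
Gaussian concentration, with $v=g'$ and $v=L_0g'$, gives
$$
T\,\big\||\langle g,g'\rangle|+|\langle\Gamma,1\rangle|\big\|_{\psi_1}
\leq CT\alpha^2d^{(1-p)/2}=Cs^2\,(T/d^{\,q})^{1/2}\leq Cs^2 .
$$
Finally,
$$
\|\Gamma\|_{-1}^2\leq\|\Gamma\|_2^2\leq
\alpha^2\int(\nabla g'\cdot\nabla\phi)^2\dd\mu_0 .
$$
The right side is a nonnegative quadratic form in $\theta$. By \eqref{grad} its
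mean is at most $C\alpha^4/d=Cs^4/T$, and we apply \eqref{hyp}. All these
bounds are uniform on $\Omega'$, which proves \eqref{goal}. \qed

\section{Examples}

{\it Example 1.} {\bf Ornstein-Uhlenbeck process.} Let $S_0(x)=-x$. We can take
$K=1$ and $\gamma=B^{-2}$, so that ${\cal B}\subset{\cal P}$. With $\tau=1$ and
$\bar X=\int_0^1X_t\,\dd t$ the functional \eqref{Zsym} becomes
$$
Z=2d-|X_1-X_0|^2+|\bar X|^2+2\bar X\cdot(X_0+X_1)-4\int_0^1|X_t|^2\dd t .
$$
Fix $k\geq1$ and two error probabilities with sum less than one. By Theorems
\ref{T1} and \ref{T3}(b), for $d^{-k}\leq r\leq c$ the shortest time which
permits testing against \eqref{alt} lies between $c\,d/r^4$ and $C\,d/r^4$,
with constants independent of $d$ and $r$. This holds over ${\cal P}$ in scheme
I and over ${\cal F}$ in scheme II.

Consider for instance $f_n(x)=f_0(x)\,(1+\frac12\sin nx_1)$. The distribution
functions converge uniformly to that of $f_0$, whereas
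$\|f_n-f_0\|_\TV\to1/\pi$. The power of our test tends to one uniformly in $n$.

\bigskip

{\it Example 2.} {\bf Switching and double well processes.} Let $f_0$ be the
product of $d$ copies of a density on $\RR$ which satisfies ${\cal LP}$. The
Poincar\'e inequality is stable under products, so $K$ and $\gamma$ do not
depend on $d$. One such density is $(\pi\cosh x)^{-1}$, whose trend $-\tanh x$
is a smooth version of the switching trend of \cite{Kut}. Another is a mixture
of two Gaussian densities of equal variance, for which $f_0$ can have $2^d$
modes. In both cases a time of order $d/r^4$ is sufficient, and the alternative
need not be a product.

\section{Discussion}

In scheme I some assumption on the mixing of the alternative is necessary, even
for $d=1$. Let $f_0$ be Gaussian and $f=\frac12f_0+\frac12f_0(\cdot-y)$. For
fixed $T$ and $|y|\to\infty$ we have $\|f-f_0\|_\TV\to1$, while the likelihood
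ratio tends to $1/2$ in $\Pb_0$-probability. By the Fatou lemma, the limiting
power of a test of size $\varepsilon$ is at most $(1+\varepsilon)/2$. Theorem
\ref{T1}(c) shows that no such assumption is needed with independent starting
points.

The statistic $\delta_T$ remains ADF for a composite hypothesis, without the
corrections used in \cite{Kut} and \cite{KK}. Let $d$ be fixed and let the
trends $S(\vartheta,\cdot)$ satisfy ${\cal LP}$ for $\vartheta$ in an open
subset of $\RR^k$. Suppose that they have two continuous derivatives in
$\vartheta$, bounded by $C(1+|x|)$. By Lemma \ref{L1} the function
$\vartheta'\mapsto\Ex_\vartheta Z(\vartheta')$ has its minimum at $\vartheta$.
So the gradient of $Z$ at $\vartheta$ has mean zero. The ergodic theorem and
the Taylor formula then give
$\delta_T(\hat\vartheta_T)-\delta_T(\vartheta)\to0$ in probability for any
$\sqrt T$-consistent estimator $\hat\vartheta_T$.

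Several questions remain open. We do not know whether the rate \eqref{rate}
holds on the whole class ${\cal P}$, where we have only proved that the
minimax rate lies between $r_T$ and $T^{-1/4}$. We have not found the exact
rate when $d\to\infty$ and $T$ grows faster than every power of $d$. Finally,
our tests use the reversibility of the alternative and the knowledge of the
diffusion coefficient. A rotational trend can restore the diffusivity lost
through the oscillations of $f$, so non-reversible alternatives would require
another statistic.

\end{document}
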